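# Adversarially Robust Control Policies can be Exponentially Harder to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller trained in simulation should keep working when an adversary perturbs the dynamics. We ask how many sampled initial conditions are needed to learn such a controller for an unknown plant, given a policy class that contains one. For parametric stability certificates and for classifiers, robustness is known to cost almost no additional samples. We show that for policies the cost can be exponential. Over a horizon $T$, a binary policy class of finite VC dimension is learnable from $O(T)$ samples when disturbances are absent or random. Against a norm-bounded adversary, every infinite class of this kind needs either $\Theta(\log T)$ or $2^{T+O(\log T)}$ samples, according to whether its Littlestone dimension is finite. A relay with one tunable threshold falls in the exponential case. More generally, for every real-valued class of pseudo-dimension $d$, the robust sample complexity is given by the sequential fat-shattering dimension $L$, up to logarithms and a constant change of scale, once $T\gtrsim d\log^2L$. The lower bounds apply to all learning algorithms, on incrementally stable plants that admit robust safety certificates.

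## 1 Introduction

Learned controllers are usually trained on a simulator and then run on a system that differs from it. Two ways of preparing for this difference are common. Domain randomization draws the perturbations at random (Tobin et al., 2017), while adversarial training chooses them in the worst case (Pinto et al., 2017). The second gives the kind of guarantee that robust control asks for, so it is important to know how much more data it needs.

Zhang et al. (2022) posed this question for stability certificates. In their model, initial conditions are drawn independently, an adversary enters the dynamics, and a certificate must hold on the whole tube of perturbed trajectories. For Lipschitz parametric classes they obtain the same rate as in the nominal problem, and they leave the extension to policies open. Recent work on classification points in the same direction: robustness does not increase the distribution-free sample complexity of any VC class (Montasser, 2026; Hanneke and Shaeiri, 2026). One might therefore expect robust policies to be as cheap as nominal ones, at least for incrementally stable plants.

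We show that they are not, and we identify the quantity that sets their cost. Without an adversary, a class of pseudo-dimension $d$ is learnable over a horizon $T$ from $\tilde O(dT)$ samples. With an adversary, every binary class of infinite Littlestone dimension needs $\Omega(2^T)$ samples, and this exponent is sharp (Theorem 1). Such classes include relays and linear threshold policies. If the learned controller must be a static function of the observation, they cannot be learned at all, even for $T=4$.

The separation reflects a general rule. For every policy class, once the horizon slightly exceeds $d$, the robust sample complexity is the complexity of learning the class *online*, although the data are i.i.d. (Theorem 2). Neither incremental stability nor the existence of a simple certificate changes this (Theorem 3). The matching upper bound needs no stability assumption and gives fast rates for parametric and kernel policies.

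### 1.1 Related Work

Three lines of research bear on these results.

**Learning certificates and policies.** Boffi et al. (2020) bound the generalization error of certificates learned from trajectories. We take the perturbation tubes and the notion of robust error from Zhang et al. (2022). Koochakzadeh and Makin (2026) give minimax rates for Lyapunov-based feedback learned from expert records under a coverage assumption. For random disturbances, bounds polynomial in the horizon go back to Kearns et al. (1999) and Ng and Jordan (2000), whose argument gives our Lemma 1. Joshi et al. (2025) obtain bounds of order $T\cdot\mathrm{VC}$ and $\mathrm{Ldim}\cdot\log T$ for autoregressive prediction without an adversary. The familiar exponential lower bounds in reinforcement learning come from the difficulty of exploration (e.g., Du et al., 2020). Our learner does not need to explore, since it is shown everything reachable from each sample.

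**Adversarial robustness.** Schmidt et al. (2018) exhibit a polynomial cost of robustness for particular distributions. Montasser et al. (2019) show that VC classes are robustly learnable, though not always properly. Montasser (2026) and Hanneke and Shaeiri (2026) reach the non-robust rate by bagging, and our upper bound in Theorem 1(b) adapts the leave-one-out argument of the latter. Montasser et al. (2021) connect the Littlestone dimension to the number of *attack queries* needed when the perturbation set is unknown. The number of samples in their model is still bounded in terms of the VC dimension.

**Sequential complexity.** The dimensions we use are due to Littlestone (1988) and Rakhlin et al. (2015). Lemma 2 combines their online algorithms with the conversion of mistake bounds into compression schemes (Floyd and Warmuth, 1995). We also use the Shelah–Hodges theorem that a deep Littlestone tree contains thresholds, in the form given by Alon et al. (2019). That theorem loses too much to give a bound linear in the dimension, so we replace it by Lemma 6. The closest argument we know is in arXiv:2612.23478, which applies $\epsilon$-nets along the paths of a Littlestone tree to find version spaces of reduced dimension.

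## 2 Problem Framework

### 2.1 Nominal Policies

Let $Y$ be a set of observations. A *policy* is a map $Y\to[0,1]$, and it is *binary* if its values lie in $\{0,1\}$. Fix a policy class $\Pi$. Its pseudo-dimension $d$ is the VC dimension of the sets $\{(y,\theta):\pi(y)>\theta\}$, $\pi\in\Pi$. For binary classes this is the usual VC dimension. We assume $1\le d<\infty$.

We consider plants
$$
x_{t+1}=f(x_t,u_t)+\delta_t,\qquad y_t=o(x_t),\qquad \|\delta_t\|_2\le\varepsilon, \tag{1}
$$
with state $x_t\in\mathbb R^p$, input $u_t\in[0,1]$ and sensor $o:\mathbb R^p\to Y$. The initial condition $x_0=\xi$ is drawn from a distribution $\mathcal D$ on a set $\mathcal X$. A trajectory is *safe* if $x_t\in S_t$ for all $t\le T$, where the sets $S_t$ are given. Shrinking balls, for example, encode practical exponential stability. We call this collection of objects a *task*.

**Assumption 1 (Realizability with margin $\tau$).** There is $\pi^\star\in\Pi$ such that every trajectory of (1) that starts in $\mathcal X$ and satisfies $|u_t-\pi^\star(y_t)|\le\tau$ for all $t<T$ is safe.

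The learner knows everything except $f$ and $\mathcal D$. It receives i.i.d. initial conditions $\xi_1,\dots,\xi_n$. With each $\xi_i$ it receives $f(x,\cdot)$ at every state $x$ reachable from $\xi_i$ under any inputs and admissible disturbances. It may be randomized and computationally unbounded. It returns a *controller*, which is any deterministic rule $u_t=\kappa(x_0,\dots,x_t)$. A controller may thus use memory and the full state, and it need not belong to $\Pi$.

In the nominal problem, an admissible disturbance sequence is drawn together with $\xi$ from a fixed law, and it is revealed for each training sample. This covers both $\delta=0$ and randomized disturbances. The error of $\kappa$ is the probability that a fresh trajectory is unsafe. Let $n_{\rm nom}$ be the least $n$ for which some learner has error at most $\alpha$, with probability at least $2/3$, on every task satisfying Assumption 1.

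Throughout, $0<\tau\le1/8$ and $0<\alpha\le1/4$, and $c,C$ denote positive universal constants. In the upper bounds we assume the usual measurability. Each lower bound uses finitely many tasks with finite $\mathcal X$.

**Lemma 1 (Nominal baseline).** *We have $n_{\rm nom}\le C\,dT\log(1/\tau)\log(1/\alpha)/\alpha$, and the learner may return a policy.*

### 2.2 Adversarially Robust Policies

Let $\Delta_\varepsilon(\xi,\kappa)$ be the tube of all trajectories of (1) from $\xi$ under the controller $\kappa$. We say that $\kappa$ *fails at* $\xi$ if this tube contains an unsafe trajectory, and that it *succeeds* otherwise. The robust error is
$$
\mathrm{err}(\kappa):=\mathbb P_{\xi\sim\mathcal D}\,[\kappa\text{ fails at }\xi].
$$
Define $n_{\rm rob}=n_{\rm rob}(\Pi,T,\tau,\alpha)$ in the same way as $n_{\rm nom}$, using this error. Both quantities are worst-case over tasks, for a fixed class $\Pi$. Our goal is to determine $n_{\rm rob}$.

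## 3 Sample Complexity of Learning Adversarially Robust Policies

We begin with the complexity measure that governs the problem.

**Definition 1 (Sequential fat-shattering dimension).** $L_\tau(\Pi)$ is the supremum of the integers $L$ with the following property. There are pairs $(y_s,\theta_s)\in Y\times\mathbb R$, indexed by sign strings $s$ of length less than $L$, such that for every $b\in\{\pm1\}^L$ some $\pi\in\Pi$ satisfies
$$
b_j\big(\pi(y_{b_{<j}})-\theta_{b_{<j}}\big)\ge\tau,\qquad j=1,\dots,L.
$$
For binary classes and $\tau\le1/2$, this is the Littlestone dimension $\mathrm{Ldim}(\Pi)$.

### 3.1 An Adversary-Agnostic Upper Bound

**Lemma 2 (Sequential dimension is sufficient).** *Let $L=L_{\tau/4}(\Pi)<n$ and $K=\lceil3/\tau\rceil$. There is a learner that returns a policy $g$ such that, under Assumption 1, with probability at least $1-\zeta$,*
$$
\mathrm{err}(g)\le\frac{L\log(2nTK)+\log(1/\zeta)}{n-L}.
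$$

The bound does not involve the state dimension, the budget $\varepsilon$, or any regularity of $f$.

**Example 1 (Parametric and kernel policies).** The $2^L$ policies in Definition 1 are $2\tau$-separated in the supremum norm. Hence a class that is Lipschitz in $k$ bounded parameters has $L_\tau=\tilde O(k)$, and the rate $\tilde O(k/n)$ of Zhang et al. (2022) extends to policies. If $\Pi$ lies in a ball of radius $B$ of a reproducing kernel Hilbert space with kernel bounded by $1$, then summing over $j$ and averaging over $b$ in Definition 1 gives $\tau L\le B\sqrt L$. The robust error is then $\tilde O(B^2/(\tau^2n))$.

### 3.2 The Price of Robustness

Lemma 2 uses a dimension that can be infinite even when $d=1$. Our main results show that this is unavoidable.

**Theorem 1 (Logarithmic or exponential in the horizon).** *Let $\Pi$ be an infinite binary class of VC dimension $d$.*

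*(a) If $\mathrm{Ldim}(\Pi)<\infty$, then $n_{\rm rob}=\Theta(\log T)$ as $T\to\infty$, with $\Pi,\tau,\alpha$ fixed.*

*(b) If $\mathrm{Ldim}(\Pi)=\infty$, then for all $T\ge8$,*
$$
c\,\frac{2^T}{\alpha}\ \le\ n_{\rm rob}\ \le\ C\,\frac{d\,2^T}{\alpha}\Big(T+\log\frac d\alpha\Big).
$$

*(c) If $\mathrm{Ldim}(\Pi)=\infty$ and the learner must return a policy, inside or outside $\Pi$, then no finite sample size suffices for any $T\ge4$.*

**Theorem 2 (Sequential dimension is necessary for every class).** *Let $\Pi\subseteq[0,1]^Y$ have pseudo-dimension $d$. If $C\le L\le L_{4\tau}(\Pi)$ and $T\ge Cd\log^2L$, then*
$$
c\,\frac{L}{\alpha}\ \le\ n_{\rm rob}\ \le\ C\,\frac{L_{\tau/4}(\Pi)}{\alpha}\,\log\frac{T\,L_{\tau/4}(\Pi)}{\alpha\tau}.
$$
*In particular, every binary class with $C\le\mathrm{Ldim}(\Pi)<\infty$ has $n_{\rm rob}=\tilde\Theta(\mathrm{Ldim}(\Pi)/\alpha)$ once $T\ge Cd\log^2\mathrm{Ldim}(\Pi)$.*

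The content of Theorem 2 lies in the short horizon. If $T\ge L$, even an undisturbed plant has time to lead the controller down a shattered tree. At $T\asymp d\log^2L$, the nominal problem needs only $\tilde O(d^2\log^2L/\alpha)$ samples, while the robust problem already needs $\Omega(L/\alpha)$.

The mechanism is as follows. Arrange the candidate policies as the leaves of a binary tree of depth $D$. Each initial condition secretly forbids a few subtrees, and the plant becomes unsafe if only forbidden policies explain the inputs it has received. By choosing observations, the adversary can run a binary search on the controller. We show that short searches can pin any controller inside each of at least $D$ different subtrees, and that an unseen initial condition is likely to forbid one of them. A single trajectory tests only one search, whereas the tube contains all of them. For Theorem 2 we must also show that every class supports such searches, with $D$ proportional to its sequential dimension.

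**Remark 1 (Hidden randomness).** The exponential cost is the price of a guarantee for *all* disturbance sequences. Suppose instead that the controller may use coins that the adversary cannot see, and that failure is averaged over those coins. Then $\tilde O(dT/\alpha)$ samples suffice for binary classes, even if the adversary reacts to past inputs. This is inequality (2) in Appendix A.3.

### 3.3 Stability and Certificates do not Lower the Price

Following Zhang et al. (2022), call a plant $(\beta,\rho,\gamma)$-E-$\delta$ISS if, for every input sequence, the trajectories $x_{t+1}=f(x_t,u_t)$ and $x'_{t+1}=f(x'_t,u_t)+\delta_t$ satisfy
$$
\|x_t-x_t'\|_2\le\beta\rho^t\|x_0-x_0'\|_2+\gamma\sum_{k<t}\rho^{t-1-k}\|\delta_k\|_2 .
$$

**Theorem 3 (The hard tasks are stable and certifiable).** *Each lower bound $\Omega(D/\alpha)$ in Theorems 1 and 2 holds, for any $\varepsilon>0$, on tasks with the following properties.*

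1. *The plant is a nilpotent linear system followed by a scalar $1$-Lipschitz readout, and the safe set is a fixed half-space.*
2. *The plant is $(\gamma,1-\frac1{2T},\gamma)$-E-$\delta$ISS. One may take either $p=O(TD)$ and $\gamma=O(T/\tau)$, or $p=2T$ and $\gamma\le2^{O(D)}T/\tau$.*
3. *Under $\pi^\star$ there is a robustly invariant set that contains $\mathcal X$ and lies in the safe set. It belongs to a family known to the learner. For binary $\Pi$, this family has VC dimension $O(d\log(dT))$.*

Thus no polynomial guarantee in terms of the horizon and the VC dimensions of the policy and certificate classes is possible. The next two examples, verified in Appendix B.6, illustrate the two regimes in item 2.

**Example 2 (Relays and saturated linear feedback).** Let $y$ be the first state coordinate. The classes $u=\mathbf 1\{y\ge\theta\}$ and $u=\min\{1,\max\{0,k(y-\theta)\}\}$, with $k,\theta\in\mathbb R$, have $d\le2$. For fixed $\tau$ and $\alpha$, they need $O(T)$ samples nominally and $\Omega(2^T)$ samples robustly, on high-gain plants of dimension $2T$.

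**Example 3 (Lipschitz policies with rich observations).** Let $y$ consist of $q=2^{T-2}$ state coordinates, with $T\ge8$, and fix $\tau$ and $\alpha$. There is a class of $6$-Lipschitz policies with $d=1$ that needs $O(\log q)$ samples nominally and $\Omega(q)$ samples robustly, on plants with $\gamma=O(\log q)$. Conversely, every class of $O(1)$-Lipschitz policies on a ball of radius $O(1)$ in $\mathbb R^q$ has $n_{\rm rob}=\tilde O(dq)$. For well-conditioned policies, the worst-case price of robustness is therefore nearly linear in the observation dimension.

## 4 Conclusion

An adversary that enters the dynamics makes learning a policy from i.i.d. initial conditions as hard as learning it online, after a horizon only slightly longer than the pseudo-dimension. For the simplest feedback laws, this makes the sample complexity exponential in the horizon. We do not know whether the factor $d$ in the horizon condition of Theorem 2 is needed. Our upper bounds also assume that success on a training tube can be evaluated exactly, and it remains to understand when finitely many rollouts and efficient computation can replace this access.

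## References

- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
- N. Boffi, S. Tu, N. Matni, J.-J. Slotine, V. Sindhwani. Learning stability certificates from data. CoRL, 2020.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning, 1995.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. Discrete Comput. Geom., 1987.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.
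- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- A. Koochakzadeh, J. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
- A. Ng, M. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. UAI, 2000.
- L. Pinto, J. Davidson, R. Sukthankar, A. Gupta. Robust adversarial reinforcement learning. ICML, 2017.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.
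- *Refuting the RTD, NCTD, and stable sample compression conjectures.* arXiv:2612.23478, 2026.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.
- J. Tobin, R. Fong, A. Ray, J. Schneider, W. Zaremba, P. Abbeel. Domain randomization for transferring deep neural networks from simulation to the real world. IROS, 2017.
- T. Zhang, S. Tu, N. Boffi, J.-J. Slotine, N. Matni. Adversarially robust stability certificates can be sample-efficient. L4DC, 2022. arXiv:2112.10690.

## Appendix A: Proofs of the Upper Bounds

Both appendices use the following standard facts. In (F1)–(F3), the set system has VC dimension at most $d$.

- **(F1)** On $k$ points it has at most $(k+1)^d$ traces, and at most $(ek/d)^d$ if $k\ge d$ (Sauer's lemma).
- **(F2)** With probability at least $2/3$, an i.i.d. sample of size $Cd\log(1/\alpha)/\alpha$ meets every member of probability greater than $\alpha$ (Blumer et al., 1989).
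- **(F3)** On a finite ground set, some set of at most $Cd$ points meets every member that contains at least a quarter of the points (Haussler and Welzl, 1987; Blumer et al., 1989).
- **(F4)** If a binary class has infinite Littlestone dimension, then for every $N$ there are points $y_1,\dots,y_N$ and members $\pi_1,\dots,\pi_N$ with $\pi_k(y_j)=\mathbf 1\{k\le j\}$ (Shelah and Hodges; see Alon et al., 2019).

Let $K=\lceil3/\tau\rceil$. Partition $[0,1]$ into $I_1=[0,\frac1K]$ and $I_k=(\frac{k-1}K,\frac kK]$ for $2\le k\le K$.

### A.1 Proof of Lemma 1

Let $\bar\pi$ be $\pi$ with each value replaced by the midpoint of its interval. By Assumption 1, $\bar\pi^\star$ is always safe. The learner returns any $\bar\pi$, $\pi\in\Pi$, that is safe on the sampled pairs $(\xi,\delta)$.

For a fixed pair $(\xi,\delta)$, rounded inputs can produce at most $K^T$ observations before time $T$. The outcome of $\bar\pi$ is therefore determined by at most $K^{T+1}$ comparisons of the form $\pi(y)>\theta$. If the failure sets shatter $k\ge d$ pairs, then (F1) gives $2^k\le(ekK^{T+1}/d)^d$, so $k=O(dT\log K)$. Now apply (F2) to the failure sets. ∎

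### A.2 Proof of Lemma 2

For $W\subseteq\Pi$, write $\dim W=L_{\tau/4}(W)$, with $\dim\emptyset=-1$, and let $W_{y,k}=\{\pi\in W:\pi(y)\in I_k\}$. For nonempty $W$, let $g_W(y)$ be the midpoint of the first interval $I_k$ that maximizes $\dim W_{y,k}$.

Suppose $\pi^\star\in W$, $\pi^\star(y)\in I_{k'}$ and $|g_W(y)-\pi^\star(y)|>\tau$. We claim that $\dim W_{y,k'}<\dim W$. The intervals $I_k$ and $I_{k'}$ are more than $\tau-\tau/6-\tau/3=\tau/2$ apart. If the claim failed, both $W_{y,k}$ and $W_{y,k'}$ would have dimension $\dim W$. Joining their trees under a root $(y,\theta)$, with $\theta$ in the middle of the gap, would give a deeper tree for $W$, a contradiction.

Whenever a policy $g$ fails at $\xi$, select an unsafe trajectory by a fixed rule that uses only $g$ and the data attached to $\xi$. A *script* is a list of at most $L$ triples $(i,t,k)\in[n]\times\{0,\dots,T-1\}\times[K]$. To run it, start with $W=\Pi$. For each triple, let $y$ be the observation at time $t$ on the selected unsafe trajectory of $g_W$ from $\xi_i$, and replace $W$ by $W_{y,k}$. The script is invalid if there is no such trajectory or if $W$ becomes empty. Otherwise it outputs the final $g_W$.

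Some script outputs a policy that succeeds at every sample. Indeed, if $g_W$ fails at $\xi_i$, then by Assumption 1 the selected trajectory has a time $t$ with $|g_W(y_t)-\pi^\star(y_t)|>\tau$. Choosing the interval that contains $\pi^\star(y_t)$ keeps $\pi^\star$ in $W$ and lowers $\dim W$. This can happen at most $L$ times. The learner searches all scripts and returns an output that succeeds at every sample.

The output of a fixed script depends on at most $L$ samples, and the others are independent of it. The probability that it has error above $\alpha'$ and yet succeeds at all the others is at most $e^{-\alpha'(n-L)}$. A union bound over at most $(2nTK)^L$ scripts completes the proof. ∎

Solving for $n$ with $\zeta=1/3$ gives the upper bounds in Theorems 1(a) and 2.

### A.3 Proof of the Upper Bound in Theorem 1(b)

Fix a rule that picks an element from each nonempty subset of $\Pi$. For $A\subseteq[n]$, let $\pi_A$ be its choice among the policies that succeed at every $\xi_i$ with $i\in A$. A *strategy* $\lambda$ chooses each admissible $\delta_t$ as a function of $u_0,\dots,u_t$. With $A$ uniformly random, put
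$$
\mu(\xi)=\max_\lambda\ \mathbb P_A\,[\pi_A\text{ is unsafe from }\xi\text{ against }\lambda].
$$
We claim that, in expectation over the training samples and a fresh $\xi$,
$$
\mathbb E\,\mu(\xi)\le\frac{2d\,(T+\log_2(n+1))+4}{n+1}. \tag{2}
$$

Fix $N=n+1$ initial conditions. Let $\mu_i$ be the value at $\xi_i$ when training on the other $n$, and let $\lambda_i$ attain it. Let $J(\pi)$ be the set of $i$ such that $\pi$ is unsafe from $\xi_i$ against $\lambda_i$. Under binary inputs, each pair $(\xi_i,\lambda_i)$ produces at most $2^T-1$ observations before time $T$. By (F1), $J$ takes at most $Q=(N2^T)^d$ values on $\Pi$.

Now let $A$ be a uniform subset of $[N]$. The set $J(\pi_A)$ is disjoint from $A$, so a union bound over the values of $J$ gives $\mathbb P[|J(\pi_A)|\ge k]\le Q2^{-k}$. Hence $\mathbb E|J(\pi_A)|\le\log_2Q+2$. Also $\mathbb P[i\in J(\pi_A)]=\mu_i/2$. Thus $\sum_i\mu_i\le2\log_2Q+4$, and exchangeability gives (2).

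The learner returns the following controller. It keeps the list of sets $A\subseteq[n]$ whose policies have agreed with all its inputs so far, and it applies their majority input. After $T$ steps, at least a fraction $2^{-T}$ of the sets remain. If the controller is unsafe under some disturbance sequence, all remaining policies produce the same unsafe trajectory under that sequence. So failure at $\xi$ implies $\mu(\xi)\ge2^{-T}$, and the expected robust error is at most $2^T$ times the right side of (2). At the stated sample size this is at most $\alpha/3$, and Markov's inequality finishes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

Put $H=T-2$. We first analyze a game with $H$ queries, then realize it by a plant, and finally show that the classes in Theorems 1 and 2 support it.

### B.1 A Query Game

Consider the complete binary tree of depth $D$. Its nodes are sign strings, and a node is *below* $v$ if it has $v$ as a prefix. In particular, $v$ is below itself. A *family of depth $D$* consists of a set $P$ containing at least $90\%$ of the leaves, policies $\pi_z\in\Pi$ for $z\in P$, and a nonempty set $Y_0\subseteq Y$ with $|Y_0|\le66\cdot2^D$.

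A *transcript* is a list of pairs $(y_j,u_j)\in Y_0\times[0,1]$. A leaf $z\in P$ *matches* it if $|\pi_z(y_j)-u_j|<2\tau$ for every $j$. A *responder* is a deterministic rule that produces $u_j$ from $y_1,\dots,y_j$. It *exposes* a node $v$ if, for some $H$ queries, every leaf matching the resulting transcript is below $v$. This includes the case where no leaf matches. Fewer queries also suffice, because extra queries only remove matching leaves.

The family is *searchable* if, for every partition of the leaves into at most $D+1$ subtrees, one can adaptively choose at most $H$ queries so that, whatever the answers, all matching leaves lie in one part.

**Lemma 3 (Every responder is exposed).** *In a searchable family, every responder exposes at least $D$ non-root nodes.*

*Proof.* The set $E$ of exposed nodes contains the root and is closed under taking ancestors. Suppose $|E|\le D$. Then $E$ contains no leaf. The nodes outside $E$ whose parents lie in $E$ number $|E|+1\le D+1$, and their subtrees partition the leaves. Searching this partition exposes one of these nodes, a contradiction. ∎

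### B.2 Realizing the Game by a Stable Plant

Fix a family and sets $Z_1,\dots,Z_m\subseteq P$, where $m\le D$. We take $\varepsilon=1$. Scaling the state gives any other budget, with the same stability constants.

Let $M=\max\{2,m,|Y_0|\}$. Choose $a_1,\dots,a_M\in\mathbb R^q$ with norms in $[\omega,1]$ and pairwise distances at least $3\omega$. We use two choices.

- Take $q=1$, $a_k=k/M$ and $\omega=1/(3M)$.
- Take $q=\lceil\log_2(M+1)\rceil$ and $\omega=1/6$. By volume, a maximal $\frac12$-separated subset of the unit ball has at least $2^q$ points, and at most one of them has norm below $\omega$.

Assign distinct points $a_y$ to the elements $y\in Y_0$. Put $b_i=a_i+(4,0,\dots,0)$ and $G=(H+5)/\min\{\omega,\tau\}$.

The state is $x=(w,\ell^0,\dots,\ell^H,\chi)$, with $w\in\mathbb R^q$, $\ell^j\in\mathbb R^{q+1}$ and $\chi\in\mathbb R$, so $p=T(q+1)$. The sensor depends only on $w$ and satisfies, for all $y\in Y_0$ and $z\in P$,
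$$
o(x)=y\ \text{ if }w=a_y,\qquad \pi_z(o(x))=\pi_z(y)\ \text{ if }\|w-a_y\|_2\le\omega. \tag{3}
$$
Such a sensor always exists, since it may return $y$ on the whole ball around $a_y$.

Let $B_i$ be the set of vectors
$$
G\cdot\big((b_i,u_0),(a_{y_1},u_1),\dots,(a_{y_H},u_H)\big)
$$
such that $u_0\in[0,1]$ and no leaf in $Z_i$ matches the transcript $(y_j,u_j)_{j=1}^H$. Define
$$
\psi_i(\ell)=\max\{0,\,4-\mathrm{dist}(\ell,B_i)\},\qquad\psi=\max_i\psi_i,
$$
with $\psi_i=0$ if $B_i$ is empty. The function $\psi$ is $1$-Lipschitz. The plant is a shift register with this readout:
$$
f(x,u)=\big(0,\ \ell^1,\dots,\ell^H,\ G\cdot(w,u),\ \psi(\ell)\big).
$$
The safe set is $\{\chi\le2\}$ at all times. The set $\mathcal X$ consists of $\xi^{(0)}=0$ and $\xi^{(i)}=(b_i,0,\dots,0)$ for $i\in[m]$.

**Lemma 4 (Properties of the plant).**

*(i) The data attached to $\xi^{(i)}$ depend on $Z_1,\dots,Z_m$ only through $Z_i$. The data attached to $\xi^{(0)}$ do not depend on them.*

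*(ii) A controller and an index $i\in[m]$ determine a responder that does not depend on $Z_1,\dots,Z_m$. If this responder exposes a node with no leaf of $Z_i$ below it, then the controller fails at $\xi^{(i)}$. For a policy $g$, the responder is $u_j=g(y_j)$.*

*(iii) If $z\in\bigcap_iZ_i$, then Assumption 1 and item 3 of Theorem 3 hold with $\pi^\star=\pi_z$.*

*(iv) The plant is $(4G,1-\frac1{2T},4G)$-E-$\delta$ISS.*

*Proof.* (i) Consider any trajectory from $\mathcal X$, and set $(w_s,u_s)=0$ for $s<0$. The block $\ell^0_t$ is within distance $H+1$ of $G\cdot(w_s,u_s)$, where $s=t-H-1$. If $\psi_i(\ell_t)>0$, it follows that $\|w_s-b_i\|_2<(H+5)/G\le\omega$. But $\|b_i\|_2\ge3$, while $\|w_s\|_2\le1$ for $s\ne0$, and the $b_i$ are $3\omega$-separated. Therefore
$$
\psi_i(\ell_t)>0\quad\Longrightarrow\quad t=H+1\ \text{ and }\ x_0=\xi^{(i)}. \tag{4}
$$
So $\psi=\psi_i$ on all states reachable from $\xi^{(i)}$, and $\psi=0$ on all states reachable from $\xi^{(0)}$.

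(ii) Given queries $y_1,\dots,y_H$, start at $\xi^{(i)}$. Apply $\delta_{j-1}=(a_{y_j},0,\dots,0)$ for $1\le j\le H$, and no disturbance afterwards. By (4), $\chi_t=0$ for $t\le H+1$. The controller's inputs $u_1,\dots,u_H$ thus define a responder that does not depend on the sets $Z_1,\dots,Z_m$. If no leaf of $Z_i$ matches the transcript, then $\ell_{H+1}\in B_i$, so $\chi_T=4$ and the trajectory is unsafe. The claim about policies follows from (3).

(iii) Call $(a_y,u')$ *wrong for $z$* if $y\in Y_0$, $u'\in[0,1]$ and $|u'-\pi_z(y)|\ge2\tau$. Let $\Omega_z$ be the set of states with $\chi\le1$ and
$$
\|\ell^j-G\cdot(a_y,u')\|_2\ge4+j\qquad\text{for all }0\le j\le H\text{ and all wrong pairs}.
$$
It lies in the safe set, and it contains $\mathcal X$ because $G\|a_y\|_2\ge H+5$.

Let $x\in\Omega_z$ and $|u-\pi_z(o(x))|\le\tau$. For any wrong pair, either $\|w-a_y\|_2>\omega$, or (3) gives $|u-u'|\ge\tau$. In both cases $G\cdot(w,u)$ is at distance at least $H+5$ from $G\cdot(a_y,u')$. The disturbance moves each block by at most $1$, so the new block and the shifted blocks satisfy their inequalities. Since $z\in Z_i$, every point of $B_i$ has a block that is $G$ times a wrong pair. Hence $\psi(\ell)=0$, and the next value of $\chi$ is at most $1$. Thus $\Omega_z$ is invariant, which proves Assumption 1.

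The sets $\Omega_z$ do not depend on $Z_1,\dots,Z_m$. Because $H+4<G\omega$, each block of a given state can violate its inequality for at most one $y$. Membership of a state in $\Omega_z$ therefore depends on the values of $\pi_z$ at no more than $T-1$ points. If $\Pi$ is binary and $k$ states are shattered, then (F1) gives $2^k\le(kT)^d$, so $k=O(d\log(dT))$.

(iv) The difference $\eta_t$ of the $(w,\ell)$-components of two trajectories evolves linearly, with a matrix $F$ satisfying $\|F^k\|\le G$ for all $k$ and $F^k=0$ for $k\ge T$. As $\psi$ is $1$-Lipschitz, for $t\ge1$,
$$
\|x_t-x'_t\|_2\le\|\eta_t\|_2+\|\eta_{t-1}\|_2+\|\delta_{t-1}\|_2 .
$$
The initial difference and each disturbance thus contribute with coefficient at most $2G$ at lags $0,\dots,T$, and with coefficient zero afterwards. Finally, $(1-\frac1{2T})^k\ge\frac12$ for $k\le T$. ∎

### B.3 From Exposure to Sample Complexity

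**Lemma 5.** *Fix a family of depth $D\ge40$ and a learner. Suppose that every responder induced by a possible output of the learner exposes at least $D$ non-root nodes. If $n\le D/(12800\,\alpha)$, then on some task from Appendix B.2 with $\bigcap_iZ_i\neq\emptyset$, the learner has robust error at least $2\alpha$ with probability at least $0.7$.*

*Proof.* Let $m=\lfloor D/40\rfloor\ge D/80$. Each $i\in[m]$ independently *deletes* each non-root node with probability $4/D$. Let $Z_i$ be the set of leaves in $P$ that are not below any node deleted by $i$. Give each $\xi^{(i)}$ with $i\ge1$ mass $4\alpha/m$, and give the remaining mass to $\xi^{(0)}$. Extend the learner to unrealizable data by letting it return a fixed one of its possible outputs.

*The task is usually realizable.* Nodes are deleted independently, each by at least one index with probability at most $0.1$. Let $s_k$ be the probability that every downward path of length $k$ from a node meets a deleted node after its start. Then $s_0=0$ and $s_{k+1}\le(0.1+s_k)^2$, so $s_k\le0.02$ for all $k$. Hence some leaf survives all deletions with probability at least $0.98$. Given this event, a uniformly chosen survivor is uniform over all leaves, by the symmetry of the tree. It lies in $P$ with probability at least $0.9$. So $\bigcap_iZ_i\ne\emptyset$ with probability at least $0.88$.

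*Most indices are unseen.* The expected number of samples other than $\xi^{(0)}$ is $4\alpha n\le m/40$. With probability at least $0.9$, at most $m/4$ indices are seen.

*Most unseen indices cause failure.* Condition on the sampled initial conditions, the learner's randomness, and the deletions of the seen indices. By Lemma 4(i), the controller is now fixed. For an unseen $i$, its responder exposes a fixed set of at least $D$ non-root nodes. The probability that $i$ deletes none of them is at most $(1-4/D)^D<0.02$. If $i$ deletes one, the controller fails at $\xi^{(i)}$ by Lemma 4(ii). By Markov's inequality, with probability at least $0.92$ it succeeds at no more than $m/4$ unseen indices.

All three events hold with probability at least $0.7$. The controller then fails at $m/2$ or more indices, so its error is at least $2\alpha$. Averaging over the deletions yields the required task. ∎

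By Lemmas 3, 4(iii) and 5, **a searchable family of depth $D\ge40$ implies $n_{\rm rob}\ge cD/\alpha$.**

### B.4 Proof of the Lower Bounds in Theorem 1

In all three parts, $P$ consists of all leaves. Since $2\tau\le1/2$, all binary policies that match an answer at $y$ take the same value at $y$.

(a) Let $D=\lfloor\log_2(T-1)\rfloor$, which is at least $40$ for large $T$, and choose $2^D$ distinct policies. They can be distinguished by at most $2^D-1\le H$ observations, obtained by repeatedly splitting a group that is not yet distinguished. Querying all of these leaves at most one matching leaf, so the family is searchable.

(b) Let $D=2^H-1\ge63$. Take $N=2^D$ thresholds from (F4), and assign them to the leaves in lexicographic order. Subtrees correspond to intervals of indices. The answer at $y_j$ places all matching leaves on one side of the cut between $j$ and $j+1$. Binary search among at most $D+1=2^H$ intervals takes at most $H$ queries, so the family is searchable.

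(c) Use $N=2^D$ thresholds, now with arbitrary $D\ge40$. Given a policy $g$, let $k$ be the least $j<N$ with $g(y_j)>1/2$, or $k=N$ if there is none. If $k>1$, the query $y_{k-1}$ forces every matching index to be at least $k$. If $k<N$, the query $y_k$ forces it to be at most $k$. So two queries expose the leaf $k$, and hence all $D$ non-root nodes on its path. Lemma 5 applies for every $D$, and no finite sample size suffices. ∎

### B.5 Proof of the Lower Bound in Theorem 2

A shattered tree prescribes the values of a policy only along its own path. Testing whether a policy lies below a deep node therefore seems to require querying the whole path. We show that, after a random thinning that keeps a constant fraction of the depth, $O(d\log D)$ queries suffice.

**Lemma 6 (Every deep class is searchable).** *If $L_{4\tau}(\Pi)\ge33D$ and $H\ge Cd\log^2(2D)$, then $\Pi$ contains a searchable family of depth $D$.*

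*Proof.* Take a tree $(y_s,\theta_s)$ of depth $33D$ that is shattered at scale $4\tau$.

*Step 1: a random embedding.* Label each edge of the tree of depth $D$ by a block of $33$ signs. The first sign is the direction of the edge. The other $32$ are uniform, and independent of each other and of all other blocks. Let $\phi(v)$ be the concatenation of the blocks on the path to $v$. Fix in advance a witnessing policy for each string of length $33D$, and let $\pi_z$ be the one for $\phi(z)$.

A *position* of $v$ is a pair $(s,\sigma)$, with $\sigma$ a single sign, such that $s\sigma$ is a prefix of $\phi(v)$. A policy $\pi$ *agrees* there if $\mathrm{sgn}(\pi(y_s)-\theta_s)=\sigma$, where $\mathrm{sgn}(0)=-1$. For each power of two $R$ not exceeding the depth of $v$, the *$R$-window* of $v$ consists of the $32R$ random positions in its last $R$ blocks.

Suppose the leaf $z$ is not below $v$, and let $r\ge1$ be the number of edges on the path to $v$ that are not on the path to $z$. Condition on $\phi(z)$, and reveal the signs of these $r$ blocks in order. At each random position, $s$ and $\pi_z$ are already determined, while $\sigma$ is a fresh uniform sign. The disagreement indicators are therefore independent fair bits. Let $R$ be the power of two with $R\le r<2R$. By Hoeffding's inequality, the probability that $\pi_z$ disagrees on less than a quarter of the $R$-window of $v$ is at most $e^{-4R}\le4^{-r}$.

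Let $r_0=\lceil\log_2(5D)\rceil$. Call $z$ *bad* if this event occurs for some $v$ with $r>r_0$. For each $r$ there are at most $D2^{r-1}$ such nodes $v$, so
$$
\mathbb P[z\text{ is bad}]\le D\sum_{r>r_0}2^{r-1}4^{-r}=D\,2^{-r_0-1}\le0.1 .
$$
Fix labels for which at most $10\%$ of the leaves are bad, and let $P$ be the remaining leaves. Let $Y_0$ consist of the points $y_s$ at all positions of all nodes, so that $|Y_0|\le66\cdot2^D$.

*Step 2: a short test for each node.* On any window, the disagreement sets of the policies in $\Pi$ have VC dimension at most $d$. By (F3), some $O(d)$ positions meet every disagreement set that occupies at least a quarter of the window. Let $N_v$ contain these positions for every window of $v$. Add the first position of each of the last $r_0$ blocks of $v$, or of all its blocks if there are fewer. Then $|N_v|=O(d\log(2D))$.

If $z\in P$ is not below $v$, then $\pi_z$ disagrees somewhere in $N_v$. For $r>r_0$, this holds because $z$ is not bad. For $r\le r_0$, the set $N_v$ contains the position at which $\phi(v)$ and $\phi(z)$ separate, and $\pi_z$ disagrees there.

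To *test* $v$, query $y_s$ for each $(s,\sigma)\in N_v$. The test *passes* if every answer $u$ satisfies $\sigma(u-\theta_s)\ge2\tau$. Let $z\in P$ match these answers.

- If $z$ is below $v$, then $\sigma(\pi_z(y_s)-\theta_s)\ge4\tau$ throughout $N_v$, so the test passes.
- If the test passes, then $\sigma(\pi_z(y_s)-\theta_s)>0$ throughout $N_v$. Thus $\pi_z$ agrees on all of $N_v$, so $z$ is below $v$.

Hence a matching leaf is below $v$ exactly when the test passes.

*Step 3: the search.* Consider a partition into at most $D+1$ subtrees, and suppose that $k\ge2$ of them remain as candidates. Starting at the root, move to the child with more candidate roots below it, until at most $2k/3$ are below the current node $v$. More than $k/3$ are then below $v$. Each candidate subtree is either contained in the subtree of $v$ or disjoint from it. Testing $v$ therefore eliminates at least a third of the candidates without losing any matching leaf. One candidate remains after $O(\log(2D))$ tests, that is, after $O(d\log^2(2D))$ queries. ∎

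Taking $D=\lfloor L/33\rfloor$ proves the lower bound in Theorem 2. ∎

### B.6 Proofs of Theorem 3 and Examples 2 and 3

Every lower bound above uses the plant of Appendix B.2, with $M\le66\cdot2^D$. Theorem 3 follows from Lemma 4 and the two choices of $(q,\omega)$.

For the examples, take $D=2^{T-2}-1$, $M=2^D$, $Y_0=\{a_1,\dots,a_M\}$ and $o(x)=w$. It suffices to find policies $\pi_1,\dots,\pi_M$ such that $\pi_k=\mathbf 1\{k\le j\}$ on the ball of radius $\omega$ around each $a_j$. Then (3) holds, and the proof of the lower bound in Theorem 1(b) applies unchanged. The nominal bounds follow from Lemma 1.

In Example 2, use the points with $q=1$. Place the jump of the $k$-th relay, or the whole ramp of the $k$-th saturated linear policy, inside the interval $(a_k-2\omega,\,a_k-\omega)$.

In Example 3, use the points with $q=D+1$ and $\omega=1/6$. All reachable observations lie in the ball of radius $5$. Let $U_k$ be the union of the $\omega$-balls around $a_k,\dots,a_M$, and set
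$$
\pi_k(y)=\max\{0,\ 1-6\,\mathrm{dist}(y,U_k)\}.
$$
These policies are $6$-Lipschitz and take the required values, because the balls are at least $1/6$ apart. They are pointwise ordered, so their pseudo-dimension is $1$.

For the converse in Example 3, let the policies be $\Lambda$-Lipschitz. Any two of the $2^L$ policies shattering a tree at scale $\tau/4$ differ by at least $\tau/2$ somewhere. They therefore differ by at least $\tau/4$ at some point of a $\tau/(8\Lambda)$-net of the ball, and a multiple of $\tau/8$ separates their values there. For fixed $\tau$, $\Lambda$ and radius, there are $2^{O(q)}$ such comparisons. By (F1), $L_{\tau/4}(\Pi)=O(dq)$, and Lemma 2 gives $n_{\rm rob}=\tilde O(dq)$. ∎
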